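# Gradient-Only Policy Optimization is Exponentially Slower than Natural Policy Gradient under Every Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent analyses suggest that Policy Gradient (PG) methods can match Natural Policy Gradient (NPG) without using the Fisher matrix. They rest on Weak Gradient Domination (WGD), usually justified through compatible function approximation and Fisher non-degeneracy. We determine what this assumption costs. For two-action problems with exactly linear advantages and no distribution shift, the best worst-case WGD constant that *any* policy parametrization achieves with bias $\epsilon$ is $2^{\Theta(1/\sqrt\epsilon)}$. The same rate is the complexity of finding an $\epsilon$-optimal policy from approximate values and gradients of the return, and higher derivatives do not help. On the hard instances, log-linear policies on a ball are Fisher-non-degenerate with zero compatible error, and one NPG step succeeds with $\mathcal O(\epsilon^{-4})$ trajectories. At effective horizon $H$, gradient-only methods need $2^{\Omega(\sqrt H)}$ queries, or comparable precision, to collect 1% of the optimal return, while NPG collects 99% with polynomially many trajectories. The matching upper bound is a deep residual policy class that satisfies WGD on every MDP with linear advantages and bounded distribution mismatch.

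**Table 1.** Guarantees and obstructions for PG. Here $\chi$ and $\psi$ are the WGD constant and bias, and $C_1$ bounds the score. The last three rows concern two actions, normalized linear advantages and no distribution shift.

| Result | Parametrization | Conclusion |
|---|---|---|
| Li et al. (2021) | Tabular softmax | PG can take exponential time |
| Cesani et al. (2026) | Any regular one satisfying WGD | $\tilde{\mathcal O}(\chi^3\epsilon^{-2})$ trajectories suffice |
| Naskar et al. (2026) | Any unconstrained one | WGD makes every policy in the class $\psi$-optimal |
| **Theorems 3.1, 3.2** | **Any** | $\chi C_1$ and the query complexity are $2^{\Omega(1/\sqrt\epsilon)}$ |
| **Theorem 5.1** | Residual | Both are $2^{\mathcal O(1/\sqrt\epsilon)}$ |
| **Theorem 5.2** | Log-linear | NPG solves the hard instances with $\mathcal O(\epsilon^{-4})$ trajectories |

## 1 Introduction

Policy Gradient methods (PG, Sutton et al., 1999) improve a policy by following an estimate of the gradient of its return. Natural Policy Gradient (NPG, Kakade, 2001) preconditions this estimate with the inverse Fisher matrix, which amounts to fitting a linear critic. Preconditioners and critics are expensive for large models, so it matters whether they can be dispensed with.

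A sequence of results points to a positive answer (Liu et al., 2020; Ding et al., 2022; Fatkhullin et al., 2023). Most recently, Cesani, Papini and Restelli (2026) proved that a class of variance-reduced, gradient-only methods, LVR-PG, attains the optimal rate $\tilde{\mathcal O}(\epsilon^{-2})$ under Weak Gradient Domination (WGD). This is also the accuracy dependence of accelerated NPG (Mondal and Aggarwal, 2024).

With function approximation, WGD is normally derived from Fisher Non-Degeneracy (FND) and a small compatible approximation error. Cesani et al. (2026, Section 5.1) point out that this derivation requires an unconstrained parameter space. Naskar et al. (2026, Theorem 3.5) have since shown that unconstrained global WGD certifies no improvement over the initial policy. What remains is the constrained version used by Cesani et al., whose validity under function approximation was left open.

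Known negative results do not settle the matter. Softmax PG can take exponential time (Li et al., 2021), but in tabular problems with bounded distribution mismatch the direct parametrization restores gradient domination (Agarwal et al., 2021; Bhandari and Russo, 2024). Examples based on hard exploration defeat NPG as well. The oracle lower bounds of Paczolay et al. (2026) are polynomial. We therefore ask: when advantages are exactly linear and exploration is not an issue, can *some* parametrization make gradient-only methods competitive with NPG?

**Original Contributions.** We show that none can, and we find the exact order of the exponent.

- In Section 3, we construct linear contextual bandits on which every parametrization has WGD constant $2^{\Omega(1/\sqrt\epsilon)}$. We prove the same bound for all algorithms that use approximate values and derivatives of the return. At long horizons, the loss becomes almost the entire return.
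- In Section 4, we introduce a residual policy class. In Section 5, we prove that it satisfies WGD on all MDPs with linear advantages and bounded mismatch, with constants that match the lower bound.
- In Section 5.1, we show that the hard instances satisfy FND on a ball with zero compatible error, and that NPG solves them in one step.

The closest earlier work is in learning theory. Feldman (2011) observed that a linear objective can hide the input distribution, and proved a quasi-polynomial lower bound for learning conjunctions from correlational queries. We use that observation, the Fourier method for statistical queries (Blum et al., 1994), and its application to gradients (Shalev-Shwartz et al., 2017). Our instance is related to hidden-direction constructions (Diakonikolas et al., 2017) and to forbidden intersections (Frankl and Rödl, 1987). The upper bound borrows one-sided polynomial approximation from reliable learning (Kanade and Thaler, 2014), pairwise switching dynamics from Smith (1984), and conservation of the Hamiltonian from optimal control.

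## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Hilbert and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm and its induced matrix norm, and $t_+=\max\{t,0\}$.

**Interaction Protocol.** We consider finite Markov Decision Processes (MDPs) with $A$ actions, discount factor $\gamma\in[0,1)$ and effective horizon $H=(1-\gamma)^{-1}$. Rewards lie in $[0,1]$, may be random, and have mean $r(s,a)$. Policies are stationary and Markov. We normalize the return as $J(\pi)=(1-\gamma)\mathbb E[\sum_{t\ge0}\gamma^tr_t]\in[0,1]$. Let $Q^\pi\in[0,H]$ be the action-value function and $d^\pi$ the discounted state distribution. Fix a deterministic optimal policy $\pi^*$, with return $J^*$ and state distribution $d^*$. The performance difference lemma (Kakade and Langford, 2002) reads

$$J^*-J(\pi)=\mathbb E_{s\sim d^*}\sum_b\pi(b|s)\big[Q^\pi(s,\pi^*(s))-Q^\pi(s,b)\big].\tag{1}$$

**Policy Gradients.** A *parametrization* is a continuously differentiable map $\theta\mapsto\pi_\theta$ on a nonempty closed convex set $\Theta$ of any finite dimension. The policy gradient theorem gives

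$$\nabla J(\theta)=\mathbb E_{s\sim d^{\pi_\theta}}\sum_a\nabla\pi_\theta(a|s)\,Q^{\pi_\theta}(s,a).\tag{2}$$

The gradient mapping is $\mathcal G_\eta(\theta)=\eta^{-1}(\mathcal P_\Theta(\theta+\eta\nabla J(\theta))-\theta)$, where $\mathcal P_\Theta$ is the Euclidean projection.

**Natural Gradients.** The Fisher matrix $F(\theta)$ is the second moment of the score $\nabla\log\pi_\theta(a|s)$ under $s\sim d^{\pi_\theta}$, $a\sim\pi_\theta(\cdot|s)$. NPG moves along $F(\theta)^{-1}\nabla J(\theta)$.

## 3 Learning Framework

The learner knows a family of MDPs, but not which member it faces. Its parametrization may depend on the whole family and on the target accuracy.

**Assumptions.** The first two conditions are those of Cesani et al. (2026).

**Assumption 3.1 (Regularity).** *For all $\theta,\theta'\in\Theta$ and all states $s$: (i) $\max_a\|\nabla\log\pi_\theta(a|s)\|\le C_1$; (ii) $\mathbb E_{a\sim\pi_\theta}\|\nabla\log\pi_\theta(a|s)-\nabla\log\pi_{\theta'}(a|s)\|^2\le L_S^2\|\theta-\theta'\|^2$.*

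Under this assumption, $\nabla J$ is $L$-Lipschitz with $L=H(C_1^2+L_S)$ (Cesani et al., 2026, Proposition 3.1, in our normalization).

**Assumption 3.2 (WGD).** *For all $\theta\in\Theta$ and $0<\eta\le1/L$, we have $J^*-J(\theta)\le\chi\|\mathcal G_\eta(\theta)\|+\psi$.*

Since $J^*$ is the true optimum, our $\psi$ includes the approximation error of the policy class. Rescaling $\theta$ trades $\chi$ against $C_1$, so the meaningful quantity is $\chi C_1$.

**Assumption 3.3 (Linear Advantages and Coverage).** *There are known features with $\|\phi(s,a)-\phi(s,b)\|\le1$ such that every policy $\pi$ satisfies:*

*(i) $Q^\pi(s,a)-Q^\pi(s,b)=\langle w_\pi,\phi(s,a)-\phi(s,b)\rangle$ for all $s,a,b$, for some $w_\pi$ with $\|w_\pi\|\le W$;*

*(ii) $d^*(s)\le D\,d^\pi(s)$ for all $s$.*

Condition (i) gives log-linear policies zero compatible approximation error. Contextual bandits satisfy (ii) with $D=1$.

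**Lower Bound for Gradient Domination.** Throughout, $n\ge300$ is even, and

$$\epsilon_n=\frac1{1350\,n^2},\qquad\tau_n=\Big(\frac34\Big)^{n/4}\le\epsilon_n.$$

**Theorem 3.1 (No Parametrization is Well Dominated).** *For every $\gamma$, there are two-action MDPs $\mathcal M_v$, $v\in\{\pm1\}^n$, which satisfy Assumption 3.3 with $W=D=1$ and common features of dimension $1+\binom n2$, and have the following property. For every parametrization satisfying Assumption 3.1(i), there is a point $\theta_0\in\Theta$ such that, for all but a $2\tau_n^2$ fraction of the $\mathcal M_v$,*

$$J^*-J(\theta_0)\ge2\epsilon_n\qquad\text{and}\qquad\|\mathcal G_\eta(\theta_0)\|\le2C_1\tau_n\quad\text{for all }\eta>0.$$

*In particular, WGD on this family with $\psi\le\epsilon_n$ requires $\chi C_1\ge\epsilon_n/(2\tau_n)=2^{\Omega(1/\sqrt{\epsilon_n})}$.*

In these MDPs, states are drawn independently from a distribution $\rho_v$, and the rewards of the two actions differ by a linear function $f_v$. The return depends on $v$ only through the product $\rho_vf_v$. We make this product a fixed positive function plus an oscillation that is almost orthogonal to any function chosen without knowing $v$. The first action then appears to be better everywhere, although it is worse on a constant fraction of the states drawn. The Fisher matrix depends on $\rho_v$ alone, and so separates the two factors.

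**Lower Bound for Policy Optimization.** An algorithm might succeed without WGD, so we also bound algorithms directly. A *return query* asks either for $J(\pi)$ or for

$$\mathbb E_{s\sim d^\pi,\,a\sim\pi}\big[Q^\pi(s,a)\,G(s,a)\big],\qquad\text{where }\|G(s,a)\|\le1,\quad\mathbb E_{a\sim\pi(\cdot|s)}G(s,a)=0.$$

The policy $\pi$ and the vector-valued function $G$ are arbitrary and chosen adaptively. By (2), this gives access to $\nabla J/C_1$ for every parametrization. On $\mathcal M_v$ the return is affine in the policy, so normalized gradient differences and higher derivatives are also return queries.

**Theorem 3.2 (Gradient-Only Lower Bound).** *Let $v$ be uniform, and consider any randomized algorithm that receives at most $1/\tau_n$ observations of $\mathcal M_v$, all of one of the following kinds:*

*(i) answers to return queries with adversarial errors of norm at most $\tau_n$;*

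*(ii) answers to return queries with independent $\mathcal N(0,\tau_n^2I)$ errors;*

*(iii) for $\gamma=0$, vectors $r\,G(s,a)+\mathcal N(0,\frac8nI)$, where $(s,a,r)$ is a fresh trajectory of a chosen policy, and $G$ is any chosen function with $\|G\|\le1$.*

*With probability at least $1-\sqrt{\tau_n}$, the output policy $\hat\pi$ satisfies $J^*-J(\hat\pi)\ge2\epsilon_n$.*

For Theorem 3.1 and cases (i) and (ii), the mean rewards can be taken affine in the features, so the instances are ordinary linear contextual bandits. Case (iii) adds an action-independent reward offset. It covers noisy versions of the per-trajectory terms of baseline-free GPOMDP and LVR-PG, including their importance weights.

Some limit on precision is unavoidable in Theorem 3.2. An exact single-sample gradient can reveal the sample, after which any learning algorithm can be simulated (Abbe et al., 2021). Theorem 3.1 involves no feedback model.

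Over a long horizon, the small loss per decision accumulates.

**Corollary 3.1 (Long Horizons).** *Let $H=1+50/\epsilon_n$. There is a family of two-action MDPs with $J^*=1$, satisfying Assumption 3.3 with $W,D\le H$, such that:*

*(i) any algorithm making at most $1/\tau_n=2^{\Omega(\sqrt H)}$ return queries, with adversarial errors at most $3H^2\tau_n=2^{-\Omega(\sqrt H)}$, has $J(\hat\pi)<0.01$ with probability at least $1-\sqrt{\tau_n}$ on a uniformly random member;*

*(ii) one NPG step, estimated from $\mathcal O(H^4)$ trajectories, attains $\mathbb E[J(\hat\pi)]\ge0.99$ on every member.*

**Matching the Lower Bound.** A natural attempt is to let the action probabilities be bounded polynomials of the features. Approximating a threshold at resolution $\epsilon$ in this way takes degree of order $1/\epsilon$, which gives the wrong exponent. To *improve* a policy, however, a one-sided approximation suffices, and this has degree $\mathcal O(1/\sqrt\epsilon)$. We next build a policy class from many small improvements of this kind.

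## 4 The Residual Policy Class

Fix $0<\epsilon\le W$, and set

$$\alpha=\frac{\epsilon}{2W},\qquad k=\Big\lceil\frac{\log_3(18AD)}{\sqrt\alpha}\Big\rceil,\qquad\delta=\frac1{2k\,6^k}.$$

Thus $1/\delta$ is an integer, $\delta\le1/12$, and $1/\delta=(2AD)^{\mathcal O(\sqrt{W/\epsilon})}$.

**Switching Rates.** Let $\Phi(x)=k^{-1/2}(1,x,x^{\otimes2},\dots,x^{\otimes(k-1)})$, so that $\|\Phi(x)\|\le1$ when $\|x\|\le1$. Write $R_\vartheta(x)=\langle\vartheta,\Phi(x)\rangle$, and define the compact convex set

$$\mathcal C=\{\vartheta:\ \|\vartheta\|\le1,\ \ R_\vartheta(x)\ge\delta\text{ whenever }\|x\|\le1\}.$$

In a state $s$, put $x_{ab}=\phi(s,a)-\phi(s,b)$. Probability flows from action $b$ to action $a$ at rate $R_\vartheta(x_{ab})/A$. This defines an $A\times A$ matrix $B_\vartheta$, which is linear in $\vartheta$ and whose dependence on $s$ we suppress:

$$(B_\vartheta\,p)(a)=\frac1A\sum_b\big[p(b)R_\vartheta(x_{ab})-p(a)R_\vartheta(x_{ba})\big].$$

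**The Layered Policy.** Let $N=\delta^{-10}$, $h=\delta^8$ and $\lambda=\delta^4$. Starting from the uniform distribution $p_0$ on actions, define

$$\pi_\theta(\cdot|s)=(I+hB_{\theta_N})\cdots(I+hB_{\theta_1})\,p_0,\qquad\Theta=\{\theta\in\mathcal C^N:\|\theta_{i+1}-\theta_i\|\le\lambda\ \text{ for }i<N\}.\tag{3}$$

The floor on the rates makes the policy forget its first layers. The constraint on consecutive layers makes them almost commute.

## 5 Convergence and Optimality

The proofs for this section are in Appendices B and C.

**Theorem 5.1 (Global Gradient Domination).** *The class (3) satisfies Assumption 3.1 with $C_1=2A/\delta$ and $L_S=8A^2/\delta^2$. On every MDP satisfying Assumption 3.3, it satisfies WGD with $\psi=\epsilon$ and $\chi=3\delta^{-14}$. In particular,*

$$\chi,\ C_1,\ L_S\ \le\ (2AD)^{\mathcal O(\sqrt{W/\epsilon})},$$

*independently of the number of states and of the feature dimension.*

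*Proof Sketch.* **Part I: An Improving Layer.** If the policy is $\epsilon$-suboptimal, a Chebyshev polynomial of the advantage gives switching rates that would improve it if appended as a new layer.

**Part II: Shifting the Layers.** Deleting the first layer and duplicating layer $j$ is a feasible direction. The first layer has been forgotten, so the derivative in this direction is close to the contribution of layer $j$. At a stationary point, no layer can therefore contribute much.

**Part III: Replacing the Last Layers.** Replacing the last layers by the improving one then increases the return to first order, which contradicts stationarity. $\square$

The convergence theorem of Cesani et al. (2026) thus applies to this class under function approximation. Together with Section 3, we obtain the exact order of the exponent.

**Corollary 5.1 (Minimax Rate).** *Fix $\gamma$, and let $A=2$ and $W=D=1$. In the worst case over feature maps, each of the following is $2^{\Theta(1/\sqrt\epsilon)}$ as $\epsilon\to0$:*

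*(i) the infimum of $\chi C_1$ over regular parametrizations that satisfy WGD with $\psi\le\epsilon$ on all MDPs obeying Assumption 3.3;*

*(ii) the least $K$ such that $K$ return queries, with adversarial errors at most $1/K$, yield an $\epsilon$-optimal policy with probability $1/2$ on all these MDPs.*

Theorem 5.1 also shows that the exponent in Corollary 3.1 is tight up to a factor $\log H$.

### 5.1 On Fisher-Non-Degeneracy

The hard instances can be made to satisfy, on a ball, all the conditions from which WGD is usually derived.

**Theorem 5.2 (NPG Solves the Hard Instances).** *For every $R\ge2$, the family of Theorems 3.1 and 3.2 can be chosen so that the class $\pi_\theta(a|s)\propto e^{\langle\theta,\phi(s,a)\rangle}$ on $\Theta=\{\|\theta\|\le R\}$ has the following properties on every $\mathcal M_v$.*

*(i) Assumption 3.1 holds with $C_1=1$ and $L_S=1/4$, and the compatible approximation error is zero.*

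*(ii) Throughout $\Theta$, we have $F(\theta)\succeq\mu_FI$ with $\mu_F=(60n^4R^2)^{-1}$, and $J^*-J(\theta)\le\|\nabla J(\theta)\|/\mu_F$.*

*(iii) For $2/R\le\epsilon\le1$, one NPG step from $\theta=0$, estimated from $\lceil576\,\epsilon^{-4}\rceil$ trajectories, has expected suboptimality at most $\epsilon$. The step is also $\epsilon$-optimal when computed from any estimates of $F(0)$ and $\nabla J(0)$ with errors at most $\mu_F\epsilon/8$.*

For $R=2/\epsilon_n$, all these constants are polynomial in $1/\epsilon_n$. The gradient *norm* then dominates the suboptimality with a polynomial constant, while the gradient *mapping* requires an exponential one. The obstacle noted by Cesani et al. is therefore real, and no change of parametrization removes it.

**Remark 5.1 (What Escapes the Lower Bound).** The missing information need not come from an explicit Fisher matrix. A fitted critic or a KL penalty also probes the state distribution, and these are not return queries. So does an entropy bonus: on $\mathcal M_v$, the gradient of the average entropy of the log-linear policy is $-F(\theta)\theta$.

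## 6 Conclusions

We determined the cost of gradient domination, and of gradient-only policy optimization, under linear function approximation. Both are exponential in $1/\sqrt\epsilon$ for the best parametrization, on problems that NPG solves with polynomially many trajectories. The Fisher matrix can therefore supply information that polynomially accurate derivatives of the return do not contain. Two questions remain open. Our lower bound is $2^{\Omega(\sqrt d)}$ in the feature dimension $d$, and we do not know whether it can be raised to $2^{\Omega(d)}$ at inverse-polynomial accuracy. We also do not know whether the dependence on $A$ and $D$ in Theorem 5.1 is optimal.

## A Lower Bounds

In this appendix and the next, $\tau=\tau_n$.

**Part I: Construction of the Hard Instances.** For an integer $m$, define

$$\kappa(m)=\frac6\pi\int_{\pi/6}^{\pi/3}\cos(2\omega m)\,d\omega,\qquad u(m)=1-\tfrac32\kappa(m),$$

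where $\pi$ is the circle constant. Then $\kappa(0)=1$, $|\kappa|\le1$, and

$$\kappa(m)=\frac{6}{\pi m}\cos\frac{\pi m}2\,\sin\frac{\pi m}6\qquad(m\ne0).$$

This is zero for odd $m$, negative for $m=\pm2$, and at most $6/(4\pi)<1/2$ for $|m|\ge4$. Hence

$$u(0)=-\tfrac12,\qquad\tfrac14\le u(m)\le\tfrac52\quad(m\ne0).\tag{4}$$

In particular, $u(m)$ has the sign of $2m^2-1$.

Fix $R\ge2$. States are pairs $s=(z,c)\in\{\pm1\}^n\times\{1,1/R\}$, and $U$ is the uniform distribution on them. The scale $c$ is needed only for Theorem 5.2. Given $v$, write $m=\langle v,z\rangle/2$, which is an integer because $n$ is even. Define

$$\rho_v(s)=\frac{U(s)}Z\cdot\frac{u(m)}{2m^2-1},\qquad f_v(s)=\frac{c\,(2m^2-1)}{10n^2},$$

where $Z$ makes $\rho_v$ a probability distribution. Note that $|f_v|\le1/20$.

Under $U$, the law of $m$ does not depend on $v$, and its largest atom is $P_0=\Pr_U(m=0)\ge1/(n+1)$. By (4),

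$$\frac{P_0}2\le Z\le P_0\Big(\frac12+5\sum_{m\ge1}m^{-2}\Big)\le9P_0,\qquad Z\le\frac52.\tag{5}$$

In $\mathcal M_v$, the initial state and every later state are drawn independently from $\rho_v$. The actions are $a=\pm1$. Rewards are Bernoulli with mean $r_v(s,a)=b_v(s)+af_v(s)/2$, for one of two offsets:

- the *linear* offset $b_v=1/2$;
- the *sparse* offset $b_v(s)=\frac54f_v(s)/u(m)$, for which $r_v=\frac{f_v}{u}\big(\frac54+\frac{au}2\big)\in[0,\frac12]$ by (4).

Theorem 3.2(iii) uses the sparse offset. Every other argument works for both.

Let $x(s)=\frac cn\big(1,(z_iz_j)_{i<j}\big)$ and $\phi(s,a)=a\,x(s)/2$, so that $\|x(s)\|\le c\le1$. Since $2m^2-1=\frac n2-1+\sum_{i<j}v_iv_jz_iz_j$, we have

$$f_v(s)=\langle w_v,x(s)\rangle,\qquad w_v=\frac1{10n}\Big(\frac n2-1,\ (v_iv_j)_{i<j}\Big),\qquad\|w_v\|\le\frac1{10}.$$

For every policy, $d^\pi=\rho_v$ and $Q^\pi(s,1)-Q^\pi(s,-1)=f_v(s)$. Thus Assumption 3.3 holds with $W=D=1$.

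**Part II: Comparison with a Null Model.** Let $\beta=1/(10n^2Z)$. By (5), $\beta\le1/4$ and $\beta P_0\ge1/(90n^2)$. Define

$$\nu_v(s)=\rho_v(s)f_v(s)=\beta\,c\,U(s)\,u(m),\qquad\nu_0(s)=\beta\,c\,U(s),$$

and write $\nu[g]=\sum_s\nu(s)g(s)$. The constant $\bar b=\mathbb E_{\rho_v}[b_v]$ does not depend on $v$. The return in $\mathcal M_v$ and its null counterpart are

$$J_v(\pi)=\bar b+\nu_v\big[\pi(1|\cdot)-\tfrac12\big],\qquad J_0(\pi):=\bar b+\nu_0\big[\pi(1|\cdot)-\tfrac12\big].\tag{6}$$

**Lemma A.1 (Indistinguishability).** *Let $g$ map states into the unit ball of a Hilbert space, and let $v$ be uniform. Then $\mathbb E_v\|\nu_v[g]-\nu_0[g]\|^2\le\tau^4$. Consequently, $\Pr_v(\|\nu_v[g]-\nu_0[g]\|>\tau)\le\tau^2$.*

*Proof.* For $I\subseteq\{1,\dots,n\}$, let $z_I=\prod_{i\in I}z_i$. For uniform $z$ and $\omega\in[\pi/6,\pi/3]$,

$$\Big|\mathbb E_z\big[e^{\mathrm i\omega\sum_jz_j}z_I\big]\Big|=(\sin\omega)^{|I|}(\cos\omega)^{n-|I|}\le(\sqrt3/2)^n=\tau^2.$$

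Taking real parts and averaging over $\omega$, all Fourier coefficients $\hat\kappa_I$ of $z\mapsto\kappa(\frac12\sum_jz_j)$ satisfy $|\hat\kappa_I|\le\tau^2$.

Let $\bar g(z)=\mathbb E_c[c\,g(z,c)]$, with Fourier coefficients $\hat g_I=\mathbb E_z[\bar g(z)z_I]$. Since $\kappa(m)=\sum_I\hat\kappa_Iv_Iz_I$,

$$\nu_v[g]-\nu_0[g]=-\tfrac32\beta\sum_I\hat\kappa_I\,\hat g_I\,v_I.$$

By Parseval's identity, the mean squared norm is at most $(\frac32\beta)^2\tau^4\,\mathbb E_z\|\bar g(z)\|^2\le\tau^4$. Markov's inequality gives the second claim. $\square$

**Lemma A.2 (Value Gap).** *The optimal return $J^*$ of $\mathcal M_v$ does not depend on $v$, and $J^*-J_0(\pi)\ge3\epsilon_n$ for every policy $\pi$.*

*Proof.* By (6), $J^*=\bar b+\frac\beta2\mathbb E[c]\,\mathbb E_U|u(m)|$ and $J_0(\pi)\le\bar b+\frac\beta2\mathbb E[c]$. By (4) and the bound on $\hat\kappa_\emptyset$,

$$\mathbb E_U|u|=\mathbb E_U[u]+P_0\ge1-\tfrac32\tau^2+P_0\ge1+\tfrac45P_0.$$

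Since $\mathbb E[c]\ge1/2$, the gap is at least $\beta P_0/5\ge1/(450n^2)=3\epsilon_n$. $\square$

Combining the two lemmas with $\tau\le\epsilon_n$, every policy $\pi$ chosen independently of $v$ satisfies

$$\Pr_v\big(J^*-J_v(\pi)<2\epsilon_n\big)\le\tau^2.\tag{7}$$

**Part III: Proof of Theorem 3.1.** Since $J_0$ is bounded, the function $J_0(\theta)-C_1\tau\sqrt{1+\|\theta\|^2}$ attains its maximum over $\Theta$ at some point $\theta_0$, which does not depend on $v$. Let $y$ be its gradient there. Then $\|y-\nabla J_0(\theta_0)\|\le C_1\tau$, and first-order optimality gives $\mathcal P_\Theta(\theta_0+\eta y)=\theta_0$ for all $\eta>0$.

Projections are nonexpansive, so in $\mathcal M_v$,

$$\|\mathcal G_\eta(\theta_0)\|\le\|\nabla J_v(\theta_0)-y\|\le C_1\tau+C_1\|\nu_v[g]-\nu_0[g]\|,\qquad g(s)=\frac{\nabla\pi_{\theta_0}(1|s)}{C_1}.$$

Assumption 3.1(i) gives $\|g\|\le1$. By Lemma A.1, the right side is at most $2C_1\tau$ outside a $\tau^2$ fraction of the $v$. Together with (7), this proves the theorem. $\square$

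**Part IV: Proof of Theorem 3.2.** Up to the known constant $\bar b$, the answer to every return query is $\nu_v[g]$ for some $g$ with $\|g\|\le1$. For values this is (6). For gradients, take $g(s)=\pi(1|s)G(s,1)$. We allow *all* queries $\nu_v[g]$, which by (6) include normalized derivatives of every order. In each case we compare the true run with a *null run* that is independent of $v$, to whose output (7) applies.

*Case (i).* The null run receives the answers $\nu_0[g]$. The adversary returns $\nu_0[g]$ whenever it is within $\tau$ of the truth, and returns the truth otherwise. Condition on the algorithm's randomness, and apply Lemma A.1 to each of the at most $1/\tau$ queries of the null run. The two runs differ with probability at most $\tau$. The probability of a gap below $2\epsilon_n$ is therefore at most $\tau+\tau^2\le\sqrt\tau$.

*Case (ii).* The null run receives $\nu_0[g]+\mathcal N(0,\tau^2I)$. For a fixed query, let $q_0$ and $q_v$ be the null and true densities of the answer. By Lemma A.1,

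$$\mathbb E_v\,\mathrm{KL}(q_0\,\|\,q_v)\le\tau^2/2.\tag{8}$$

Apply the chain rule along the null run, whose history is independent of $v$. The mean KL divergence between the transcripts is at most $\tau/2$. By the Pinsker and Jensen inequalities, their mean total variation distance is at most $\sqrt\tau/2$. The probability of a gap below $2\epsilon_n$ is at most $\sqrt\tau/2+\tau^2\le\sqrt\tau$.

*Case (iii).* It suffices to define $q_0$ and prove (8) again. Let $\varphi$ be the density of $\mathcal N(0,\frac8nI)$. With the sparse offset, $\rho_v(s)r_v(s,a)=\frac54\nu_0(s)+\frac a2\nu_v(s)$. A trajectory with zero reward yields pure noise, so

$$q_v(y)=\varphi(y)+\sum_{s,a}\pi(a|s)\Big(\frac54\nu_0(s)+\frac a2\nu_v(s)\Big)\big[\varphi(y-G(s,a))-\varphi(y)\big].$$

Define $q_0$ by replacing $\nu_v$ with $\nu_0$. This is a density, since its weights are nonnegative and sum to at most $\frac74\beta\le1$. In the Hilbert space $L^2(\varphi)$,

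$$\frac{q_v-q_0}\varphi=\nu_v[g]-\nu_0[g],\qquad g(s)=\frac12\sum_aa\,\pi(a|s)\Big(\frac{\varphi(\cdot-G(s,a))}\varphi-1\Big).$$

The Gaussian identity $\|\varphi(\cdot-G)/\varphi-1\|^2=e^{n\|G\|^2/8}-1$ gives $\|g(s)\|^2\le e^{n/8}/4$. Also $q_v\ge\varphi/2$, because $r_v\le1/2$. By Lemma A.1,

$$\mathbb E_v\,\mathrm{KL}(q_0\,\|\,q_v)\le\mathbb E_v\int\frac{(q_v-q_0)^2}{q_v}\le\frac12\tau^4e^{n/8}\le\frac{\tau^2}2.$$

The last step uses $\frac12\log\frac43>\frac18$. $\square$

## B Fisher-Non-Degeneracy and Long Horizons

### B.1 Proof of Theorem 5.2

**Part I: Verification of the Assumptions.** Write $x=x(s)$ and $p=\pi_\theta(1|s)=(1+e^{-\langle\theta,x\rangle})^{-1}$. The score is $(\mathbf 1\{a=1\}-p)\,x$, and its Jacobian is $-p(1-p)xx^\top$. This gives $C_1=1$ and $L_S=1/4$. The advantage is

$$(\mathbf 1\{a=1\}-p)f_v(s)=\langle w_v,\nabla\log\pi_\theta(a|s)\rangle,$$

so the compatible error is zero.

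We have $F(\theta)=\mathbb E_{\rho_v}[p(1-p)xx^\top]$, and we keep only the states with $c=1/R$. There $|\langle\theta,x\rangle|\le1$, so $p(1-p)\ge1/6$. By (4) and (5), $\rho_v\ge U/(5n^2)$. The functions $1$ and $z_iz_j$ are orthonormal under $U$. Hence

$$F(\theta)\succeq\frac16\cdot\frac1{5n^2}\cdot\frac12\cdot\frac1{n^2R^2}\,I=\mu_FI.$$

Finally, $\nabla J(\theta)=F(\theta)w_v$, so $J^*-J(\theta)\le\mathbb E_{\rho_v}|f_v|\le\|w_v\|\le\|\nabla J(\theta)\|/\mu_F$.

**Part II: One NPG Step.** The natural gradient is $w_v$. Given an estimate $\hat w$ in the unit ball, step to $\theta=R\hat w$, and let $\hat f=\langle\hat w,x\rangle$. If $\hat ff_v\le0$ in a state, the loss there is at most $|f_v|\le|\hat f-f_v|$. Otherwise it is at most $|f_v|e^{-R|\hat f|}\le|\hat f-f_v|+1/R$. Thus

$$J^*-J(R\hat w)\le\mathbb E_{\rho_v}|\hat f-f_v|+\epsilon/2.\tag{9}$$

From the first step of a trajectory of the uniform policy, form $y=2ar$. Then $\mathbb E[y|s]=f_v(s)$ and $|y|\le2$. The compatible regression loss $\frac12\mathbb E(\langle w,x\rangle-y)^2$ has gradient $4(F(0)w-\nabla J(0))$, and its stochastic gradients have norm at most $3$ on the unit ball.

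For such a convex loss, $T$ steps of projected SGD from the origin, with step size $1/(3\sqrt T)$, give an average iterate with expected excess loss at most $3/\sqrt T$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Therefore $\mathbb E(\hat f-f_v)^2\le6/\sqrt T$. This is at most $\epsilon^2/4$ when $T\ge576\epsilon^{-4}$, and (9) gives the first claim of (iii).

If instead $\hat F$ and $\hat g$ estimate $F(0)$ and $\nabla J(0)$ within $\zeta\le\mu_F\epsilon/8$, then $\hat w=\hat F^{-1}\hat g$ satisfies

$$\|\hat w-w_v\|\le\frac2{\mu_F}\big(\zeta+\zeta\|w_v\|\big)\le\frac\epsilon2.$$

So $\|\hat w\|\le1$, and (9) gives the second claim. $\square$

### B.2 Proof of Corollary 3.1

Take $R=200H$, and add an absorbing state with zero reward and zero features. Every other state pays reward $1$, and the initial distribution is $\rho_v$. The action $a$ causes absorption with probability $|f_v(s)|\,\mathbf 1\{af_v(s)<0\}$. Otherwise, the next state is drawn from $\rho_v$.

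Under a policy $\pi$, the absorption probability per step equals the suboptimality of $\pi$ in $\mathcal M_v$, which we denote by $\Delta_v(\pi)$. Let $\Upsilon(t)=(1+(H-1)t)^{-1}$. Summing geometric series, the new return is $\Upsilon(\Delta_v(\pi))$, and on non-absorbing states

$$d^\pi=\Upsilon(\Delta_v(\pi))\,\rho_v,\qquad Q^\pi(s,1)-Q^\pi(s,-1)=(H-1)\,\Upsilon(\Delta_v(\pi))\,f_v(s).$$

Thus the optimal return is $1$, and Assumption 3.3 holds with $W,D\le H$.

A return query has answer $\Upsilon(\Delta_v(\pi))$ or $(H-1)\Upsilon(\Delta_v(\pi))^2\,\nu_v[g]$, with $\|g\|\le1$. Define the null answer by replacing $\nu_v$ with $\nu_0$, and $\Delta_v(\pi)$ with the positive gap in Lemma A.2. On $[0,\infty)$, the function $\Upsilon$ is $H$-Lipschitz and at most $1$. By Lemma A.1, the true and null answers differ by at most $H\tau+2H^2\tau\le3H^2\tau$, except with probability $2\tau^2$.

As in Case (i) of Appendix A, we get $\Delta_v(\hat\pi)\ge2\epsilon_n$ except with probability $2\tau+\tau^2\le\sqrt\tau$. The return is then at most $\Upsilon(2\epsilon_n)=1/101$, which proves (i).

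For (ii), the natural gradient is a positive multiple of $w_v$. Apply Part II of Appendix B.1 with $\epsilon=1/(100H)$ and $y=-2a\,\mathbf 1\{\text{absorbed at the first step}\}$, which again has conditional mean $f_v(s)$. The expected return is at least $1-H\,\mathbb E[\Delta_v(\hat\pi)]\ge0.99$. $\square$

## C Convergence

### C.1 Proof of Theorem 5.1

Write $S_i=I+hB_{\theta_i}$, $p_i=S_i\cdots S_1p_0$ and $\Pi_i=S_N\cdots S_{i+1}$, with $\Pi_N=I$. The following facts are immediate from the definitions.

- For every vector $\vartheta$, we have $\|B_\vartheta\|_1\le2\|\vartheta\|$, and every vector in the range of $B_\vartheta$ sums to zero.
- Each $S_i$ is column-stochastic, with all entries at least $h\delta/A$. It therefore shrinks the $\ell_1$ norm of zero-sum vectors by a factor $1-h\delta$.
- We have $p_i(a)\ge(1-h)p_{i-1}(a)+h\delta/A$. By induction, $\pi_\theta(a|s)\ge\delta/A$.

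**Regularity.** Along a unit direction $y=(y_1,\dots,y_N)$, the first derivative of $\pi_\theta(\cdot|s)$ has $\ell_1$ norm at most $2h\sum_i\|y_i\|\le2h\sqrt N\le2$. The second derivative has $\ell_1$ norm at most $(2h\sum_i\|y_i\|)^2\le4$. Hence

$$\|\nabla\log\pi_\theta\|\le\frac{2A}\delta,\qquad\|\nabla^2\log\pi_\theta\|\le\frac{4A}\delta+\frac{4A^2}{\delta^2}\le\frac{8A^2}{\delta^2}.$$

Since $\Theta$ is convex, Assumption 3.1 follows. By (2), we also have $\|\nabla J\|\le H\le L$.

WGD is trivial at points with $J^*-J(\theta)<\epsilon$. Fix $\theta$ with $J^*-J(\theta)\ge\epsilon$, and let $\pi=\pi_\theta$. For a family $y=(y_s)$ of zero-sum vectors, define

$$\Lambda(y)=\frac1W\,\mathbb E_{s\sim d^\pi}\sum_ay_s(a)\,Q^\pi(s,a).$$

In each state, $Q^\pi$ varies by at most $W$ across actions, so $|\Lambda(y)|\le\frac12\max_s\|y_s\|_1$. Set

$$\mathcal H_i(\vartheta)=\Lambda(\Pi_iB_\vartheta\,p_{i-1}),\qquad E_i=\mathcal H_i(\theta_i),\qquad\Gamma=\max_{\theta'\in\Theta}\sum_{i=1}^N\big[\mathcal H_i(\theta'_i)-E_i\big].$$

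Each $\mathcal H_i$ is linear, with $|\mathcal H_i(\vartheta)|\le\|\vartheta\|$. By (2) and the product rule,

$$\max_{\theta'\in\Theta}\langle\nabla J(\theta),\theta'-\theta\rangle=Wh\,\Gamma.\tag{10}$$

We show that $\Gamma\ge\delta$.

**Part I: An Improving Layer.** Let $T_k$ be the Chebyshev polynomial of degree $k$, and define the polynomial $q(t)=(T_k(1+2t)-1)/t$.

All roots of $T_k(1+2t)$ are negative, so $q$ has nonnegative coefficients. Their sum is $T_k(3)-1\le6^k$. On $[-1,0]$ we have $-2\le tq(t)\le0$. Hence $q\ge0$ on $[-1,1]$, and $q$ is nondecreasing on $[0,1]$. Moreover,

$$T_k(1+2\alpha)\ge\tfrac12(1+2\sqrt\alpha)^k\ge\tfrac12\,3^{k\sqrt\alpha}\ge9AD,$$

so $q(\alpha)\ge8AD/\alpha$. Treating $t\le0$, $0\le t\le\alpha$ and $t\ge\alpha$ separately, we obtain

$$t\,(1+q(t))\ge\frac{8AD}\alpha\,(t-\alpha)_+-3\qquad\text{for }t\in[-1,1].\tag{11}$$

Expanding in tensor powers of $w_\pi/W$ gives a vector $\vartheta^*$ with

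$$R_{\vartheta^*}(x)=\delta\big(1+q(\langle w_\pi,x\rangle/W)\big),\qquad\|\vartheta^*\|\le\delta\sqrt k\,(1+6^k)\le1.$$

Thus $\vartheta^*\in\mathcal C$. Let $t_{ab}=(Q^\pi(s,a)-Q^\pi(s,b))/W=\langle w_\pi,x_{ab}\rangle/W$. Apply (11), keep only $a=\pi^*(s)$ in the nonnegative term, and use $Dd^\pi\ge d^*$ and (1):

$$\begin{aligned}\Lambda(B_{\vartheta^*}\pi)&=\frac\delta A\,\mathbb E_{d^\pi}\sum_{a,b}\pi(b|s)\,t_{ab}\big(1+q(t_{ab})\big)\\&\ge\delta\Big[\frac8\alpha\,\mathbb E_{d^*}\sum_b\pi(b|s)\,(t_{\pi^*(s),b}-\alpha)_+-3\Big]\\&\ge\delta\Big[\frac8\alpha\Big(\frac{J^*-J(\theta)}W-\alpha\Big)-3\Big]\ \ge\ 5\delta.\end{aligned}\tag{12}$$

**Part II: Shifting the Layers.** Since $S_{i+1}$ commutes with $B_{\theta_{i+1}}$,

$$\mathcal H_i(\theta_{i+1})-E_{i+1}=\Lambda\big(\Pi_{i+1}B_{\theta_{i+1}}(S_{i+1}-S_i)\,p_{i-1}\big).$$

This has absolute value at most $2h\lambda$, because $\|S_{i+1}-S_i\|_1\le2h\lambda$.

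For $1\le j\le N$, let $\theta'_i=\theta_{i+1}$ when $i<j$, and $\theta'_i=\theta_i$ otherwise. Then $\theta'\in\Theta$, and telescoping gives

$$\Gamma\ge\sum_{i<j}\big[\mathcal H_i(\theta_{i+1})-E_i\big]\ge E_j-E_1-2Nh\lambda.$$

By contraction, $|E_1|\le(1-h\delta)^{N-1}\le e^{-1/(2\delta)}\le\delta$. Also $Nh\lambda=\delta^2$. Therefore

$$E_j\le\Gamma+\delta+2\delta^2\qquad\text{for every }j.\tag{13}$$

**Part III: Replacing the Last Layers.** Let $M=\delta^{-6}$. Keep the first $N-M$ layers, and set

$$\theta'_{N-M+i}=\theta_{N-M}+\min\{1,\ i\lambda/2\}\,(\vartheta^*-\theta_{N-M}),\qquad i=1,\dots,M.$$

This point lies in $\Theta$, since $\mathcal C$ is convex with diameter at most $2$. At most $2/\lambda$ of the new layers differ from $\vartheta^*$, and for each of them $|\mathcal H_i(\theta_i')-\mathcal H_i(\vartheta^*)|\le2$.

For $i>N-M$, both $\|\Pi_i-I\|_1$ and $\|p_{i-1}-p_N\|_1$ are at most $2hM$. Hence $|\mathcal H_i(\vartheta^*)-\Lambda(B_{\vartheta^*}\pi)|\le4hM=4\delta^2$. Using (12), (13) and $4/\lambda=4M\delta^2$,

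$$\Gamma\ge M(5\delta-4\delta^2)-4M\delta^2-M(\Gamma+\delta+2\delta^2).$$

So $(M+1)\Gamma\ge M(4\delta-10\delta^2)\ge3M\delta$, and $\Gamma\ge\delta$.

**Part IV: The Gradient Mapping.** Let $\eta\le1/L$ and $\theta^+=\theta+\eta\,\mathcal G_\eta(\theta)$. The optimality condition of the projection gives $\langle\nabla J(\theta)-\mathcal G_\eta(\theta),\theta'-\theta^+\rangle\le0$ for all $\theta'\in\Theta$. The diameter of $\Theta$ is at most $2\sqrt N=2\delta^{-5}$, so

$$\langle\nabla J(\theta),\theta'-\theta\rangle\le\big(2\delta^{-5}+\eta\|\nabla J(\theta)\|\big)\|\mathcal G_\eta(\theta)\|\le3\delta^{-5}\|\mathcal G_\eta(\theta)\|.$$

By (10), the maximum of the left side is at least $W\delta^9$. By (1), $J^*-J(\theta)\le W$. Therefore $J^*-J(\theta)\le3\delta^{-14}\|\mathcal G_\eta(\theta)\|$. $\square$

### C.2 Proof of Corollary 5.1

For the lower bounds, apply Theorems 3.1 and 3.2(i) with the largest even $n$ such that $\epsilon_n\ge\epsilon$. The upper bound in (i) is Theorem 5.1.

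For the upper bound in (ii), run projected gradient ascent on the class (3) with $\eta=1/L$. Query errors of at most $\epsilon/(4\chi C_1)$ give gradient errors of at most $\zeta=\epsilon/(4\chi)$. Write an update as $\theta+\eta\tilde{\mathcal G}$. Nonexpansiveness gives $\|\tilde{\mathcal G}-\mathcal G_\eta(\theta)\|\le\zeta$. Smoothness and the optimality condition of the projection give

$$J(\theta+\eta\tilde{\mathcal G})-J(\theta)\ge\eta\Big(\tfrac12\|\tilde{\mathcal G}\|^2-\zeta\|\tilde{\mathcal G}\|\Big)\ge\eta\Big(\tfrac14\|\tilde{\mathcal G}\|^2-\zeta^2\Big).$$

While the suboptimality exceeds $2\epsilon$, WGD gives $\|\tilde{\mathcal G}\|\ge3\zeta$, so each step gains at least $\eta\zeta^2$. Every other step loses at most $\eta\zeta^2\le\epsilon$. After $\lceil16L\chi^2/\epsilon^2\rceil$ steps, the suboptimality is therefore at most $3\epsilon$. Both the number of queries and the inverse of the allowed error are $2^{\mathcal O(1/\sqrt\epsilon)}$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. $\square$
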